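# A SELF-EMBEDDING TEST FOR FINITE INDEX OF DETERMINISTIC CONTEXT-FREE LANGUAGES

Claude

*Autonomous unpublished manuscript*

#### Abstract

We show that it is decidable whether the language of a given deterministic pushdown automaton has finite index, that is, whether it can be built from linear languages by finitely many substitutions. The test asks whether an expansive variable has a self-embedding that changes a derivative of the language. It is complete for all grammars, including ambiguous ones, and it shows that the deterministic languages of finite index are closed under complement. We then prove that no other nontrivial test of this kind exists. For a full semi-AFL containing $\{0^n1^n\}$, membership of a given deterministic language is decidable if and only if the deterministic members of the family are either those of finite index or all deterministic languages.

## 1. Introduction

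A context-free language has *finite index* if it can be obtained from linear languages by finitely many substitutions. Tanatsugu [18] proposed to infer a grammar by first finding self-embeddings in derivatives of the language and then composing the resulting linear grammars. The premise of this plan is that the recursive structure of a language shows itself in its derivatives. We ask how far the premise holds for deterministic languages.

The answer is known at the lowest level. A context-free language is regular exactly when it has a grammar without self-embedding [3], and Boasson [2] gave a criterion for regularity in terms of iterative pairs. Regularity of a deterministic language is decidable (Stearns [16], Valiant [19]), and Jančar and Šíma [9] showed that its failure is always witnessed by a single self-embedding. At the next level, Salomaa [14] proved that the Dyck language has infinite index. By Greibach's theorem [6], finite index is undecidable for arbitrary context-free grammars. We know of no earlier decision procedure for deterministic languages.

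In section 3 we give such a procedure. It either constructs a grammar of finite index or finds a tree pattern inside the language. In section 4 we prove that a tree pattern excludes every grammar of finite index, however unrelated to the automaton (Theorems 1 and 2). In section 5 we use this to determine all full semi-AFLs containing $\{0^n1^n\}$ for which membership of deterministic languages is decidable (Theorem 3). The procedure takes an automaton as input and is not itself a learning algorithm, although a tree pattern is a property of the language alone.

## 2. Preliminaries

The complement of $L$ is $L^c$, and its derivative by $u$ is $\bar uL=\{x;\ ux\in L\}$. We write $K\le L$ if $K$ is the image of $L$ under a rational transduction. A *full semi-AFL* is a family closed under rational transductions and union. A language is *deterministic* if it is accepted by a deterministic pushdown automaton (DPDA).

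All variables of a grammar are assumed useful, and $L_A$ is the language generated from $A$. A *self-embedding* of $A$ is a derivation $A\overset{*}{\Rightarrow}\alpha A\beta$ with terminal strings $\alpha,\beta$, possibly empty. The variable $A$ is *expansive* if $A\overset{*}{\Rightarrow}\alpha_1A\alpha_2A\alpha_3$. Let $E$ be the language over $\Delta=\{a,b,c,d\}$ generated by $S\to aSbSc\mid d$. Its words are called *terms*.

We use the following known facts.

- **(A)** A language has finite index if and only if it has a grammar without expansive variables. These languages form a full semi-AFL [1, 5].
- **(B)** Every context-free language is $\le E$. Every linear language is $\le\{w\#w^R;\ w\in\{0,1\}^*\}$ [1].
- **(C)** Deterministic languages are effectively closed under complement, intersection with regular sets, inverse deterministic gsm mappings, and the operation $K\mapsto K-K\Sigma^+$ [4].
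- **(D)** Equivalence of DPDAs is decidable [15].

The language $E$ is recognized by a machine with two modes $\uparrow,\downarrow$ and a stack over $\{1,2\}$, whose top is written on the right. It starts in $(\uparrow,\varepsilon)$, and its moves are

$$
(\uparrow,\gamma)\xrightarrow{a}(\uparrow,\gamma1),\quad
(\uparrow,\gamma)\xrightarrow{d}(\downarrow,\gamma),\quad
(\downarrow,\gamma1)\xrightarrow{b}(\uparrow,\gamma2),\quad
(\downarrow,\gamma2)\xrightarrow{c}(\downarrow,\gamma).
$$

The terms are the words leading to $(\downarrow,\varepsilon)$. A term takes $(\uparrow,\gamma)$ to $(\downarrow,\gamma)$ without inspecting $\gamma$.

**Definition 1.** Let $E^-$ be the set of words leading to mode $\downarrow$ with a nonempty stack. These are the proper prefixes of terms that end in $c$ or $d$. A *separator* is a language that contains one of $E,E^-$ and is disjoint from the other. A *tree pattern* of $L$ consists of strings $u,v$ and a homomorphism $h$ such that $\{w\in\Delta^*;\ u\,h(w)\,v\in L\}$ is a separator.

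A tree pattern of $L$ is also one of $L^c$.

**Example 1.** The Dyck language on one pair of brackets has a tree pattern. Take $u=v=h(b)=h(d)=\varepsilon$, and let $h(a)$ and $h(c)$ be the opening and the closing bracket.

## 3. Decision Procedure

### 3.1. The Grammar of an Automaton

In this section we append an endmarker to the given nonempty deterministic language and call the result $L$. This does not affect finite index. We use the standard normal form in which $L$ is accepted by empty stack, every $\varepsilon$-move pops, and every other move replaces the top symbol by at most two symbols. Stacks of the DPDA have their top on the left. The language accepted from a configuration $q\tau$ is $L(q\tau)$. We write $u\sim u'$ if $\bar uL=\bar{u'}L$. This is a right congruence.

Let $Q$ be the state set. For a stack word $\sigma$, define a map $\varphi_\sigma$ on $Q\cup\{\bot\}$, acting on the right. It sends $r$ to $r'$ if $r\sigma$ reaches $r'$ with empty stack by $\varepsilon$-moves alone, and to $\bot$ otherwise. It fixes $\bot$. Thus $\varphi_{\sigma\sigma'}=\varphi_\sigma\varphi_{\sigma'}$.

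We let every stack cell carry a linear order on $Q\cup\{\bot\}$ with least element $\bot$. The bottom cell carries a fixed order. If a cell holds $X$ and carries $\prec$, the cell above it carries the order that sorts the states $r$ by the $\prec$-position of $r\varphi_X$, with ties broken in a fixed way. A DPDA can maintain these orders, and we regard them as part of the stack symbols.

Let $G_M$ be the usual grammar of the resulting automaton $M$. Its variables are the useful triples $A=[pXq]$, where $L_A=\{x;\ pX\xrightarrow{x}q\}$. Fix a word $x_A\in L_A$ for each $A$.

A string $u$ is a *left context* of $A$ if $S\overset{*}{\Rightarrow}uAv$ for some $v$. Then $u$ leads to a configuration $pX\tau$, and we call $\tau$ a *base* of $A$. A self-embedding $A\overset{*}{\Rightarrow}\alpha A\beta$ gives a stack word $\sigma$ with $pX\xrightarrow{\alpha}pX\sigma$ and $q\sigma\xrightarrow{\beta}q$. We call $\sigma$ a *loop* of $A$. Products of loops are loops, and a loop followed by a base is a base.

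**Lemma 1.** *Let $A=[pXq]$.*

1. *If $u$ is a left context of $A$ with base $\tau$ and $x\in L_A$, then $\overline{ux}L=L(q\tau)$. In particular, $ux\sim ux_A$.*
2. *The maps $\varphi_\sigma$, for $\sigma$ a loop of $A$, form a finite monoid with no nontrivial subgroup.*

*Proof.* The first statement follows from determinism. For the second, the lowest cell of a nonempty loop $\sigma$ and the cell just above $\sigma$ both carry the order recorded in $X$. By the choice of the orders, $\varphi_\sigma$ is monotone for that order. A monotone permutation of a finite chain is the identity. ∎

**Definition 2.** A variable $A$ of $G_M$ is *visible* if $u\alpha x_A\not\sim ux_A$ for some left context $u$ and some self-embedding $A\overset{*}{\Rightarrow}\alpha A\beta$. Equivalently, $L(q\sigma\tau)\ne L(q\tau)$ for some loop $\sigma$ and base $\tau$.

### 3.2. Removal of Invisible Self-Embeddings

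The next construction uses the regular approximation of Mohri and Nederhof [12]. We show that it does not enlarge $L$ when applied to invisible variables.

**Proposition 1.** *If no expansive variable of $G_M$ is visible, then a grammar for $L$ without expansive variables can be constructed.*

*Proof.* Put
$$\hat L_A=\{y;\ uy\sim ux_A\text{ for every left context }u\text{ of }A\}.$$
For a terminal $Y$, put $x_Y=Y$ and $\hat L_Y=\{Y\}$. Let $A\to Y_1\cdots Y_k$ be a rule and $u$ a left context of $A$. Since $\sim$ is a right congruence,

$$
y\sim ux_{Y_1}\cdots x_{Y_{i-1}}\ \text{ and }\ y'\in\hat L_{Y_i}
\quad\Longrightarrow\quad yy'\sim ux_{Y_1}\cdots x_{Y_i}. \tag{1}
$$

Also $ux_{Y_1}\cdots x_{Y_k}\sim ux_A$ by Lemma 1.

We construct languages $F_A$ of finite index with $L_A\subset F_A\subset\hat L_A$. This suffices, because $\hat L_S\subset L$. We treat the strongly connected components of $G_M$ from the bottom up. Let $\mathcal K$ be a component, and regard the variables of lower components as terminals for the moment.

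If the rules of $\mathcal K$ are linear, substitute $F_B$ for each lower variable $B$ in the languages they generate. The inclusion $F_A\subset\hat L_A$ follows from (1) by induction on derivations.

Otherwise every variable of $\mathcal K$ is expansive, hence invisible. Form a finite automaton with states $A^{\rm in},A^{\rm out}$ for $A\in\mathcal K$. For each rule $A\to w_0B_1w_1\cdots B_kw_k$, where $B_1,\dots,B_k$ are the occurrences of variables of $\mathcal K$, add the transitions
$$A^{\rm in}\xrightarrow{w_0}B_1^{\rm in},\qquad B_i^{\rm out}\xrightarrow{w_i}B_{i+1}^{\rm in},\qquad B_k^{\rm out}\xrightarrow{w_k}A^{\rm out}.$$
If $k=0$, add $A^{\rm in}\xrightarrow{w_0}A^{\rm out}$ instead. For $A_0\in\mathcal K$, obtain $F_{A_0}$ from the language of paths from $A_0^{\rm in}$ to $A_0^{\rm out}$ by substituting the lower languages $F_B$. Traversing derivation trees shows that $L_{A_0}\subset F_{A_0}$.

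Fix a left context $u$ of $A_0$. Call $s$ an *access word* of $A\in\mathcal K$ if $A_0\overset{*}{\Rightarrow}sAt$ for some $t$. The class of $usx_A$ does not depend on $s$. Indeed, fix $A\overset{*}{\Rightarrow}s'A_0t'$. Lemma 1 and the invisibility of $A_0$ give
$$usx_A\ \sim\ uss'x_{A_0}t'\ \sim\ ux_{A_0}t'.$$

Let $y$ be read, after substitution, along a path from $A_0^{\rm in}$. By (1) and induction on the path, the following hold.

- If the path ends in $A^{\rm in}$, then $uy\sim us$ for some access word $s$ of $A$.
- If it ends in $A^{\rm out}$, then $uy\sim usx_A$ for one, and hence every, access word $s$ of $A$.

For a transition leaving $B_i^{\rm out}$, use an access word of $B_i$ that passes through the rule defining this transition. At $A_0^{\rm out}$, take $s=\varepsilon$. This gives $y\in\hat L_{A_0}$.

Each step substitutes previously constructed grammars into a linear grammar, so it introduces no expansive variable. ∎

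### 3.3. Extraction of a Tree Pattern

The following lemma is a form of the null-transparency argument of [16, 19].

**Lemma 2.** *Suppose that $e=\varphi_\kappa$ is idempotent and $e\varphi_\eta=e$. Then $L(q\kappa^N\eta\tau)$ and $L(q\kappa^N\tau)$ contain the same words of length less than $N$.*

*Proof.* If the computation on such a word does not remove $\kappa^N$, neither configuration accepts it. Otherwise some copy of $\kappa$ is removed without reading a letter. The resulting state $r$ lies in the image of $e$, so it is fixed by $e$ and $\varphi_\eta$. Both computations therefore continue to $r\tau$ by $\varepsilon$-moves. ∎

**Proposition 2.** *If some expansive variable of $G_M$ is visible, then $L$ has a tree pattern. So does the original language without its endmarker.*

*Proof.* Let $A=[pXq]$ be such a variable. Let $T$ be the monoid of Lemma 1, and $I$ its minimal ideal. Since $T$ has no nontrivial subgroup, $eTe=\{e\}$ for each $e\in I$.

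There are a loop $\kappa$ with $e=\varphi_\kappa\in I$ and a base $\tau$ such that $L(q\kappa\tau)\ne L(q\tau)$. Otherwise, fixing any loop $\kappa$ with $\varphi_\kappa\in I$, we would have
$$L(q\sigma\tau)=L(q\kappa\sigma\tau)=L(q\tau)$$
for all loops $\sigma$ and bases $\tau$.

By Lemma 2 with $\eta=\kappa$, there is a language $R$ that agrees with $L(q\kappa^N\tau)$ on words of length less than $N$, for every $N$. One of $L(q\tau)$ and $L(q\kappa\tau)$ differs from $R$. Replacing $\tau$ by $\kappa\tau$ does not change $R$, so assume $L(q\tau)\ne R$. Choose $v$ in their symmetric difference, an integer $N>|v|$, and a left context $u$ with base $\tau$.

Let $A\overset{*}{\Rightarrow}\alpha A\beta$ have loop $\kappa$, and let $A\overset{*}{\Rightarrow}\alpha_1A\alpha_2A\alpha_3$. Define
$$h(a)=\alpha\alpha_1\alpha^N,\quad h(b)=\beta^N\alpha_2\alpha^N,\quad h(c)=\beta^N\alpha_3\beta,\quad h(d)=x_A.$$
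Then $A\overset{*}{\Rightarrow}h(a)Ah(b)Ah(c)$. For $w\in E$, the word $uh(w)$ therefore leads to $q\tau$.

A word $w\in E^-$ is a nonempty product of words from $\{a\}\cup aEb$, followed by a term. Hence $uh(w)$ leads to $q\kappa^N\sigma\kappa\tau$ for some loop $\sigma$. Since $e\varphi_{\sigma\kappa}=e$, Lemma 2 shows that $uh(w)v\in L$ if and only if $v\in R$. Thus $u,h,v$ is a tree pattern.

Finally, the separator contains a word in which every letter occurs twice, so no image of a letter under $h$ contains the endmarker. The image of this word is nonempty, since $h$ is not trivial. Hence the endmarker is the last letter of $v$, and we may delete it. ∎

### 3.4. The Procedure

**Procedure INDEX.**

*Step 1.* If the given language is empty, answer "finite index". Otherwise construct $M$, $G_M$ and the words $x_A$.

*Step 2.* For each expansive $A$, construct the set $R_A$ of left contexts of $A$ and the set $R'_A$ of left sides $\alpha$ of its self-embeddings. In both cases use only derivations in which each variable $B$ branching off to the left of the path to $A$ derives $x_B$. These sets are regular.

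*Step 3.* For each expansive $A$, test the equality of
$$\{u\#\alpha\#v;\ u\in R_A,\ \alpha\in R'_A,\ u\alpha x_Av\in L\}$$
and
$$\{u\#\alpha\#v;\ u\in R_A,\ \alpha\in R'_A,\ ux_Av\in L\}.$$

*Step 4.* If all equalities hold, answer "finite index". Otherwise answer "infinite index".

**Proposition 3.** *Procedure INDEX terminates. It answers "finite index" on a nonempty language exactly when no expansive variable of $G_M$ is visible.*

*Proof.* The languages in Step 3 are deterministic by (C), so (D) applies. By Lemma 1, replacing the side branches by the words $x_B$ changes neither the class of $u$ nor that of $u\alpha$. The equality for $A$ therefore holds exactly when $A$ is invisible. ∎

## 4. Completeness of the Test

We now show that no separator has finite index. The obstacle is that a separator may behave arbitrarily outside $E\cup E^-$. It is therefore not enough to pump a word into an ill-formed one. We shall change exponents so that the word remains well formed but describes a different tree. Kopczyński [10] used a change of this kind against finite automata.

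Throughout this section, suppose that a separator $K$ is generated by a grammar $G$ with $H$ variables, none of them expansive. Put
$$U_1=a,\qquad U_2=adb,\qquad V_1=bdc,\qquad V_2=c.$$
The word $U_i$ pushes $i$ in mode $\uparrow$, and $V_i$ pops $i$ in mode $\downarrow$.

### 4.1. Links

A *frame* is a family of words
$$w(x)=u_0v_1^{x_1}u_1\cdots v_n^{x_n}u_n\qquad(x\in\mathbb N^n),$$
where each $v_i\in\{U_1,U_2,V_1,V_2\}$ and $u_1,\dots,u_{n-1}$ are nonempty. The indices $1,\dots,n$ are its *zones*. The next lemma adapts the proof of Parikh's theorem [13].

**Lemma 3.** *There is a constant $C\ge1$, depending only on $G$, with the following property. If $w(x)\in K$, there are a derivation tree of $w(x)$ and a set of nonzero vectors $g\in\{0,\dots,C\}^n$, called links, with positive integer weights $\lambda_g$, such that:*

1. *$x-\sum_g\lambda_gg$ is bounded in terms of $G$ and the frame.*
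2. *$w(x+\sum_g\lambda'_gg)\in K$ for all nonnegative integers $\lambda'_g$.*
3. *Each link has at most two nonzero entries. If they are at $i<j$, the yield of some node of the tree starts in zone $i$ and ends in zone $j$.*

*Proof.* Take the finite automaton for the frame, with one cycle for each zone, and the run on $w(x)$ that makes $x_i$ turns of cycle $i$. Label each node of a derivation tree by its variable and the states at the two ends of its yield. A *pump* is the part of the tree between a node and a proper descendant with the same label. Its two sides spell closed paths, so it contributes to $x$ a vector with at most two nonzero entries. It can be removed, or inserted at any node with that label.

Consider a pump with the fewest nodes. On each side its states lie on a single cycle, of length at most 3, or are constant. Thus its main path has at most $9H$ distinct labels, and none repeats except at the two ends. Each side subtree also has at most $9H$ labels and contains no pump. The size of this pump is therefore bounded in terms of $G$ alone.

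Remove such pumps until none remains. The remaining tree is bounded in terms of $G$ and the frame. Take the nonzero vectors of the removed pumps as links, and their numbers of occurrences as weights. All their labels occur in the original tree, which gives (2) and (3). ∎

We denote a link with two nonzero entries by its support $\{i,j\}$. By (3), links do not *cross*: there are no links $\{i,j\},\{i',j'\}$ with $i<i'<j<j'$. If $i<i'<j'<j$, the node of $\{i',j'\}$ lies below that of $\{i,j\}$. If $i<j\le i'<j'$, their nodes are incomparable.

A derivation tree of $G$ contains no complete binary tree of height $H$ in its ancestor order. Indeed, the variable at the root of such a binary tree cannot occur in both of its branches. By induction, a binary tree of height $k$ requires $k+1$ distinct variables. We shall obtain a contradiction by finding a binary tree of links of height $H$.

### 4.2. Test Words

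Write $\square$ for a *slot*, to be filled by a term. Write $\langle\square\rangle_i$ for $U_i^t\,\square\,V_i^t$. This pair of powers is a *long arc* of *size* $t$, and each occurrence has its own size. Put

$$
\begin{aligned}
D(s)&=aa\,U_1^{s}\,\langle\square\rangle_1\ ba\square b\ \langle\square\rangle_2\ cc\ V_1^{s}\ ba\square b,\\
B(s)&=U_2^{s}\ aa\,\langle\square\rangle_1\ b\square c\ b.
\end{aligned}
$$

In mode $\uparrow$, these words push $22$ and $2^{s+1}$, respectively, and return to mode $\uparrow$. A *gadget* is a term of the form

$$
J=D(s_1)\cdots D(s_r)\,B(s'_1)\cdots B(s'_{r'})\ \langle\square\rangle_2\ V_2^{\,s'_1+\cdots+s'_{r'}}\ c^{2r+r'}.
$$

The pairs $U_1^{s_j},V_1^{s_j}$ and $U_2^{s'_j},V_2^{s'_j}$ are its *short arcs*. Since $U_1=a$ and $V_2=c$, every arc can be regarded as surrounding a term.

Each long arc gives two *long zones*, an opening and a closing one. We count $U_1^{s_j}$ as part of the opening zone that follows it, and $V_2^{s'_j}$ as part of the last closing zone. The powers $V_1^{s_j}$ and $U_2^{s'_j}$ are *short zones*. Thus a short arc joins one long zone and one short zone. We identify an arc $f$ with the $0/1$ vector of its two zones and write $s_f$ for its size.

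Let $\gamma$ be a stack beginning with $1$, and let $\gamma'$ be a stack beginning with $22$. Using the maximal runs of $1$'s, write

$$
\gamma=1^{x_r}2^{y_r}\cdots1^{x_1}2^{y_1},\qquad
\gamma'2=22\,(2^{y'_1}1^{x'_1}2)\cdots(2^{y'_{r'}}1^{x'_{r'}}2)\,2^{y}.
$$

A gadget *for* $(\gamma,\gamma')$ is one with these values of $r$ and $r'$. The *target* of the short arc in $D(s_j)$ is $x_j-1$. The target of the short arc in $B(s'_j)$ is $y'_j$.

**Lemma 4.** *Suppose that no short arc of a gadget for $(\gamma,\gamma')$ is larger than its target. By raising each short zone to its target and raising some long zones, we obtain a word that takes $(\uparrow,\gamma)$ to $(\downarrow,\gamma')$.*

*Proof.* Suppose $D(s_j)$ starts on the stack $\delta1^{x_j}2^k$. Raise its first closing long zone by $s_j+1$ and its second by $k$. After the first long arc the stack is $\delta1^{x_j}2^k1$, and after $ba\square b$ it is $\delta1^{x_j}2^{k+2}$. The second long arc and $cc$ leave $\delta1^{x_j}$. Finally, $V_1^{x_j-1}ba\square b$ leaves $\delta22$. The $r$ factors $D$ thus replace $\gamma$ by $22$.

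In $B(s'_j)$, raise the opening long zone by $x'_j$. This factor now pushes $2^{y'_j}1^{x'_j}2$.

Raise the last opening zone by $2r+r'+\sum_js'_j+y-1$. The rest of the gadget then changes the number of $2$'s on top by $y-1$, and leaves $\gamma'$. ∎

A *block* with $R$ gadgets is a term
$$(aJ_1b\,a\square b)\cdots(aJ_Rb\,a\square b)\,d\,c^{2R}.$$
Its slots include those of its gadgets. There is a slot between any two consecutive long zones of a block, and no long arc of a block surrounds another zone of that block.

We build a term $z$ from a root block, of depth $0$. Every slot of a block of depth less than $H$ is filled by a new block. The slots at depth $H$ are filled by $d$. The *test word* and two stacks $\rho,\rho'$ are chosen as follows.

| Case | Test word | $\rho$ | $\rho'$ |
|---|---|---|---|
| $E\subset K$ | $U_1\,z\,V_1$ | $1$ | $221$ |
| $E^-\subset K$ | $U_1U_2^2\,z\,V_2^2$ | $122$ | $22$ |

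In either case the test word belongs to $K$, and $z$ starts on the stack $\rho$. If $z$ is replaced by a word taking $(\uparrow,\rho)$ to $(\downarrow,\rho')$, the result lies in the other of the two sets $E,E^-$, and hence outside $K$.

Number the blocks $\nu=1,2,\dots$ in breadth-first order, and specify them in that order. Block $\nu$ has $R_\nu$ gadgets, where $R_\nu-4$ is the number of long zones in earlier blocks. A gadget that starts on the stack $\rho\gamma_0$ is chosen to be a gadget for $(\rho\gamma_0,\rho'\gamma_0)$.

The sequence of runs in this stack depends only on the position of the gadget. Each run length is a constant plus the sizes of some surrounding arcs, all from earlier blocks. Call a short arc *growing* if a long arc contributes to its target. Give every other short arc a size equal to its target.

Let $N$ be a large integer. Give the long and growing arcs sizes $N^k$, with distinct positive integer exponents $k$, subject to the following conditions. Here $\theta_1<\theta_2<\cdots$ is a finite sequence in $\mathbb N+\frac12$.

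- **(a)** The exponents of the growing arcs of block $\nu$ lie between $\theta_\nu$ and $\theta_{\nu+1}$.
- **(b)** The exponents of long arcs exceed every $\theta_\nu$. They are larger in earlier blocks than in later ones.
- **(c)** Within a gadget, the growing arcs are ordered by size in the same way as their targets.

Condition (c) is meaningful because these targets come from different runs, so they are asymptotic to different powers of $N$. By induction, the following arcs have size $O(N^{\theta_\nu-1/2})$: all short arcs of blocks earlier than $\nu$, and the nongrowing short arcs of block $\nu$.

The test word now has a frame with $n$ zones, independent of $N$. Put $m=(n!\,C^n)!$. We *magnify* the word by multiplying every zone exponent by $m$ and making the following replacements outside the zones:
$$a\mapsto a^m,\qquad b\mapsto V_1^{m-1}b\,U_2^{m-1},\qquad c\mapsto c^m,\qquad d\mapsto d.$$
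The magnified word acts like the original one, with each stack symbol repeated $m$ times. It still belongs to $K$, and the number of zones is unchanged.

Apply Lemma 3 to this word. We obtain

$$
\sum_{\text{arcs }f}ms_f\,f=\sum_{\text{links }g}\lambda_g\,g+O(1). \tag{2}
$$

From now on all implied constants are independent of $N$, and $N$ is sufficiently large.

### 4.3. Nesting of Links

Call arcs and links *items*. The weight of an arc $f$ is $ms_f$. An item is *$\theta$-heavy* if its weight is at least $N^\theta$. A zone is *$\theta$-balanced* if some linear form that vanishes on all $\theta$-heavy items has a nonzero coefficient at that zone.

If a form vanishes on an item with two zones, its coefficients there are either both zero or of opposite signs. Hence being $\theta$-balanced spreads along $\theta$-heavy items. A $\theta$-balanced zone is also $\theta'$-balanced for every $\theta'\ge\theta$.

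**Definition 3.** The root block is *sealed*. Another block $\nu$ is sealed if there is a link $\{i,j\}$, $i<j$, between $\theta_\nu$-balanced long zones of its parent, and $\nu$ fills the first slot after zone $i$.

**Lemma 5.** *Every gadget of a sealed block $\nu$ has a $\theta_{\nu+1}$-balanced long zone.*

*Proof.* Put $\theta=\theta_\nu$ and $\theta'=\theta_{\nu+1}$. Suppose the gadget $J$ has no such zone. Call an arc *harmless* if it neither surrounds $J$ nor is a short arc of $J$. Let $W$ be the set of zones connected to long zones of $J$ by chains of $\theta$-heavy items. It includes the long zones of $J$ and the short zones of its growing arcs.

We first show that every $\theta$-heavy arc meeting $W$ is harmless or is a growing arc of $J$. The nongrowing short arcs of $J$ are not $\theta$-heavy, so we need only exclude arcs surrounding $J$. For the root there are none.

For another block, take $\{i,j\}$ from Definition 3. Neither $i$ nor $j$ is in $W$, since otherwise a long zone of $J$ would be $\theta$-balanced. No link crosses $\{i,j\}$. An arc crossing it would be a short arc of the parent, and so is not $\theta$-heavy. Therefore $W$ lies strictly between $i$ and $j$. A $\theta$-heavy arc surrounding $J$ is a long arc of an ancestor. It either opens at $i$ or has both zones outside $[i,j]$. In both cases it misses $W$.

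Let $\mu$ be the vector of increases given by Lemma 4 for $J$. It is supported in $W$. Adding $m\mu$ to the exponents of the magnified test word gives a word outside $K$. This remains true if we then add any nonnegative integer multiples of harmless arcs, since each such addition replaces a term $t$ by the term $U_ktV_k$, $k\in\{1,2\}$.

Let $\mathcal P$ be the rational cone generated by the $\theta$-heavy links in $W$ and the negatives of the $\theta$-heavy harmless arcs in $W$.

Suppose $\mu\in\mathcal P$. By Carathéodory's theorem, $\mu$ is a nonnegative combination of linearly independent generators. By Cramer's rule, the coefficients have a common denominator at most $n!\,C^n$, which divides $m$. Thus $m\mu$, plus a nonnegative integer combination of harmless arcs, is a nonnegative integer combination of links. This contradicts Lemma 3(2).

By Farkas' lemma, there is therefore a linear form $\ell$ that is nonnegative on $\mathcal P$ and satisfies $\ell(\mu)<0$. We may take its coefficients outside $W$ to be zero. Only finitely many cones occur as $N$ varies, so we may also take its coefficients to be bounded integers. Applying $\ell$ to (2) gives

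$$
\sum_{g}\lambda_g\,\ell(g)+\sum_{f}ms_f\,(-\ell(f))
=\sum_{f\text{ growing in }J}ms_f\,\ell(f)+O(N^\theta). \tag{3}
$$

On the left, $g$ ranges over the $\theta$-heavy links in $W$, and $f$ over the $\theta$-heavy harmless arcs in $W$. Every term on the left is nonnegative, and the right side is $O(N^{\theta'-1/2})$. Hence $\ell$ vanishes on all $\theta'$-heavy items. By our assumption, it is then zero on the long zones of $J$.

For a growing arc $f$ of $J$, the value $\ell(f)$ is consequently the coefficient at its short zone. If all these values vanish, then $\ell(\mu)=0$. Otherwise, since the right side of (3) is nonnegative, the largest growing arc with $\ell(f)\ne0$ has $\ell(f)>0$. By (c), this arc also gives the dominant term of $\ell(\mu)$. In both cases $\ell(\mu)\ge0$, a contradiction. ∎

**Lemma 6.** *Every sealed block $\nu$ has two links $\{i,j\}$ and $\{i',j'\}$, with $i<j\le i'<j'$, whose ends are $\theta_{\nu+1}$-balanced long zones of $\nu$.*

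*Proof.* Choose a form $\ell$ that vanishes on all $\theta_{\nu+1}$-heavy items and is nonzero at every $\theta_{\nu+1}$-balanced zone. As before, we may take bounded integer coefficients. Call a long arc of $\nu$ *signed* if $\ell$ is nonzero on its zones. The two signs are then opposite. By Lemma 5, there are at least $R_\nu$ signed arcs.

Let $k$ be the least exponent of a long arc of $\nu$. Call a link with two zones *strong* if it is $(k-\frac12)$-heavy. By (b), its ends are long zones of $\nu$ or of earlier blocks.

The two zones of a signed arc are joined by a path of strong links. To see this, let $Y$ be the set reached from its opening zone by such paths, and let $\ell_Y$ be $\ell$ with the coefficients outside $Y$ set to zero. This form vanishes on all $(k-\frac12)$-heavy links. By (2),
$$\sum_f ms_f\,\ell_Y(f)=O(N^{k-1/2}),$$
where the sum is over the long arcs of exponent at least $k$. The exponents are distinct, so every term vanishes. The closing zone is therefore in $Y$.

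Call a strong link *inner* if both its ends belong to signed arcs of $\nu$. Suppose the lemma fails. Then the open intervals of the inner links intersect pairwise, so there is a noninteger point $\xi$ lying in all of them. Every inner link joins the two sides of $\xi$.

No inner link $\{i,j\}$ has strictly between its ends a signed arc lying wholly on one side of $\xi$. Indeed, take a simple path of strong links joining the zones of such an arc. Since links do not cross, the path can leave $[i,j]$ only through $i$ or $j$. Replace any such excursion by the link $\{i,j\}$. The path now consists of inner links, so both the side of $\xi$ and the sign of $\ell$ alternate along it. But its ends lie on the same side and have opposite signs.

It follows that inner links touch at most three signed arcs: the one surrounding $\xi$ and the nearest one on each side. In each of the remaining signed arcs, of which there are at least $R_\nu-3$, both zones have strong links to long zones of earlier blocks. Choose one such neighbour for each zone. The two neighbours chosen for an arc are different, because their signs are opposite.

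Read these zones of $\nu$ from left to right. Since links do not cross, their neighbours move monotonically, first outwards on the left of $\nu$ and then inwards on its right. There are therefore at least $R_\nu-2$ different neighbours. The earlier blocks have only $R_\nu-4$ long zones, a contradiction. ∎

**Theorem 1.** *No language of finite index contains one of $E,E^-$ and is disjoint from the other.*

*Proof.* The root block is sealed. If a sealed block has depth less than $H$, each of the two links of Lemma 6 seals a block lying strictly between its ends. Starting from one link of the root and repeating, we obtain a complete binary tree of links of height $H$. This is impossible by section 4.1. ∎

**Theorem 2.** *For a deterministic context-free language $L$, the following are equivalent:*

1. *$L$ has finite index.*
2. *$L^c$ has finite index.*
3. *$L$ has no tree pattern.*
4. *Procedure INDEX answers "finite index" on a DPDA for $L$.*

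*In particular, finite index is decidable from a DPDA. When it holds, a grammar without expansive variables can be constructed.*

*Proof.* The separator defined by a tree pattern is $\le L$, so (1) implies (3) by Theorem 1 and (A). Propositions 2 and 3 show that (3) implies (4). Propositions 1 and 3 show that (4) implies (1) and give the grammar. Finally, $L^c$ is deterministic, and (3) is invariant under complement. ∎

## 5. Decidability for Other Families

Let $Z=\{0^n1^n;\ n\ge0\}$. In this section $\mathcal C$ is a full semi-AFL containing $Z$, and $\mathcal D$ is the set of its deterministic members. The *membership problem* for $\mathcal C$ asks whether the language of a given DPDA belongs to $\mathcal C$. Note that $0^*1^*-Z\le Z$.

We use Minsky's machines with one register, initially 1, whose instructions multiply by 2 or 3, or test divisibility by 2 or 3 and divide [11]. No algorithm separates the machines that halt accepting from those that halt rejecting. The encoding by alternate steps below is the one used for regular separability in [8, 17].

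Write a configuration as its state followed by the register in unary. Let $F$ be the regular set of sequences $c_0\cdots c_k$ in which $c_0$ is initial and $c_k$ is in the accepting halting state. Let $L_1\subset F$ require $c_{j+1}$ to be the successor of $c_j$ for all even $j<k$. Let $L_2\subset F$ require the same for odd $j$. Both languages are deterministic. Each step is checked by comparing two numbers, so
$$F-L_1\le Z,\qquad F-L_2\le Z,\qquad L_1\le(Z\#)^*.$$

If the machine accepts, there is a word $x_0\in L_1\cap L_2$. If it rejects, there is a regular set $R$ with $L_1\subset R$ and $R\cap L_2=\emptyset$. Namely, every word of $F$ departs from the finite true computation at a first index $j\ge1$, and $R$ consists of the words for which $j$ is even.

**Lemma 7.** *If the membership problem for $\mathcal C$ is decidable, then $\mathcal D$ is closed under complement.*

*Proof.* Let $K\in\mathcal D$ be a language over $\Sigma$. We may assume $K\neq\emptyset$. Use disjoint alphabets for $K$, $Z$ and $F$.

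We first show that $K\#(Z\#)^*\in\mathcal C$. Given a register machine, construct a DPDA on inputs
$$w\#t_1x_1\#\cdots t_nx_n\#\qquad(t_i\in0^*1^*,\ x_i\in F).$$
It records whether $w\in K$ and then examines the pairs in order.

- If $t_i\in Z$, it continues when $x_i\in L_1$ and otherwise decides to accept.
- If $t_i\notin Z$, it decides to reject when $x_i\in L_2$ and otherwise decides to accept.

If no decision has been made at the end, it accepts exactly when $w\in K$. It always checks the format of the whole input. Let $L$ be its language.

If the register machine accepts, setting every $x_i=x_0$ shows that $K\#(Z\#)^*\le L$. If the machine rejects, a correctly formed input is in $L$ exactly when one of the following holds.

- For some $i$, all of $x_1,\dots,x_i$ lie in $R$, and either $t_i\notin Z$ or $x_i\notin L_1$.
- For the first $i$ with $x_i\notin R$, either $t_i\in Z$ or $x_i\notin L_2$.
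- All $x_i$ lie in $R$, and $w\in K$.

This is a finite union of images of $Z$ and $K$, so $L\in\mathcal C$. If $K\#(Z\#)^*$ were outside $\mathcal C$, the decision procedure would thus separate accepting from rejecting machines.

Now consider the deterministic language
$$L'=K\#(F-L_2)\ \cup\ K^c\#L_1.$$
If the machine accepts, then $w\#x_0\in L'$ exactly when $w\notin K$, so $K^c\le L'$. If it rejects, then $L_1\subset F-L_2$, and therefore
$$L'=K\#(F-L_2)\ \cup\ \Sigma^*\#L_1.$$
Both parts are images of $K\#(Z\#)^*$, so $L'\in\mathcal C$. The same argument now forces $K^c\in\mathcal C$. ∎

**Lemma 8.** *If $\mathcal D$ is closed under complement, then $\mathcal C$ contains every language of finite index.*

*Proof.* The complement of $P=\{w\#w^R;\ w\in\{0,1\}^*\}$ is a finite union of images of $Z$: one checks for a wrong format, unequal lengths, or a mismatch at equal distances from $\#$. Thus $P\in\mathcal D$, and by (B) every linear language is an image of a member of $\mathcal D$.

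It remains to show that the images of members of $\mathcal D$ are closed under substitution. We use a variant of Greibach's syntactic substitution [7]. For $K_1,K_2\in\mathcal D$ over disjoint alphabets, let $K_3$ consist of the words obtained from words of $K_1$ by inserting any number of factors $[y]$, $y\in K_2$. This language is deterministic, since the tests for $K_2$ can be run above a marker on the stack. Its complement is the union of a regular set, an image of $K_1^c$, and an image of $K_2^c$. Hence $K_3\in\mathcal D$.

Any substitution of images of $K_2$ into an image of $K_1$ is an image of $K_3$. The transducer for $K_1$ reads and translates one inserted factor whenever it would output a letter. Finitely many different choices of $K_2$ can be combined into their marked union, which is again in $\mathcal D$. ∎

**Lemma 9.** *If $\mathcal D$ is closed under complement and contains a language of infinite index, then $\mathcal C$ contains every context-free language.*

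*Proof.* By Theorem 2, $\mathcal D$ contains a separator $K$. After complementing if necessary, assume $E\subset K$. After intersecting with $\Delta^*\{c,d\}$, assume that $K$ contains no proper prefix of a term.

The language $K_0=K-K\Delta^+$ is deterministic, and its complement $K^c\cup K\Delta^+$ belongs to $\mathcal C$. So $K_0\in\mathcal D$. It contains every term, but no proper prefix or proper extension of a term.

Let $R_0$ be the regular set of words in which some letter occurs in the wrong mode. These are the words that start with $b$ or $c$, or have a factor in $\{a,b\}\{b,c\}\cup\{c,d\}\{a,d\}$. We claim that
$$E^c=K_0^c\ \cup\ R_0\ \cup\ \Delta^*(aK_0c\cup bK_0b)\Delta^*.$$

In a term, every $a$ is followed by a term and then by $b$. Every $b$ is followed by a term and then by $c$. A word of $K_0$ starting immediately after that $a$ or $b$ must equal the term that follows it. So no term belongs to the right side.

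Conversely, run the machine of section 2 on a word outside $E$. If it reads the whole word, or blocks in mode $\downarrow$ with an empty stack, the word is outside $K_0$. If it blocks because of its mode, the word lies in $R_0$. Otherwise it blocks because of its top symbol, and the word has a factor in $aEc\cup bEb$. This proves the claim.

Thus $E^c\in\mathcal D$, and hence $E\in\mathcal C$. The conclusion follows from (B). ∎

**Theorem 3.** *Let $\mathcal C$ be a full semi-AFL containing $\{0^n1^n;\ n\ge0\}$. It is decidable whether the language of a given DPDA belongs to $\mathcal C$ if and only if the deterministic members of $\mathcal C$ are either exactly those of finite index or all deterministic context-free languages.*

*Proof.* The first case is decided by Procedure INDEX, and the second is trivial. Conversely, if the problem is decidable, Lemma 7 gives closure of $\mathcal D$ under complement. Lemmas 8 and 9 then leave only these two cases. ∎

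**Example 2.** The linear, finite-turn and one-counter languages, all in the nondeterministic sense, form full semi-AFLs containing $Z$. So do the context-free languages $L$ with $E\not\le L$, known as the nongenerators [1, 7]. The first two families omit $(Z\#)^*$, which is deterministic and has finite index. The last two omit $E$ but contain the Dyck language of Example 1, which has infinite index. By Theorem 3, membership of a deterministic language in each of the four families is undecidable.
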